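\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\title{Version Age of Information in Poisson Gossip Networks with a Limited Number of Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that keeps $n$ nodes up to date through a gossip network in which each directed link carries updates as an independent Poisson process of fixed rate. The source creates versions at rate $\lambda_e$ and transmits at total rate at most $\lambda_s$, and each node transmits at total rate at most $\lambda$. Buyukates, Bastopcu and Ulukus showed that an $h$-level hierarchy of rings, which has about $3n$ links, attains a version age of $O(n^{\frac{1}{2h}})$. Later work reached the order $\log n$ with $O(n)$ links. We let the designer choose all links and rates, including those of the source, and find the smallest average version age achievable with at most $L$ links, for every $n\le L\le n^2$, up to an additive constant. In units of $\lambda_e/\lambda$, and for fixed $\lambda_s/\lambda$, the optimum with $3n$ links is $\log n+\frac12\log\log n+O(1)$, and the same holds with $(1+\epsilon)n$ links for any fixed $\epsilon>0$. With $n$ links, the optimum is $\frac{3}{\log 3}\log n+O(1)$. The value $\log n+O(1)$, which the fully connected network attains with $n^2$ links, is achievable if and only if $L=\Omega(n\sqrt{\log n})$. The lower bound applies to every topology and rate allocation. The upper bound holds at every node of an explicit hierarchical network.
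\end{abstract}

\section{Introduction}

Age of information \cite{Kaul12} is a standard measure of timeliness in status updating systems; see \cite{YatesSurvey} for an overview. It records how long ago the newest update at a receiver was generated, and so it grows even while the source stays unchanged. The \emph{version age} \cite{Yates21,Abolhassani21} avoids this effect by counting the source versions that the receiver has missed.

Reference \cite{Yates21} began the study of version age in gossip networks, where nodes pass their stored versions to their neighbors at Poisson times. Suppose that versions are created at rate $\lambda_e$ and that every sender has total rate $\lambda$. Then a fully connected network of $n$ nodes has version age $\frac{\lambda_e}{\lambda}(\log n+O(1))$ \cite[Theorem~2]{Yates21}. Counting directed links, including those of the source, this network uses $n^2$ links. A ring uses only $3n$ links, but its version age is of order $\sqrt n$ \cite{Yates21,BBU}.

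Buyukates, Bastopcu and Ulukus \cite{BBU} showed that clustering narrows this gap. Their strongest result for sparse networks places rings in an $h$-level hierarchy and gives a version age of $O(n^{\frac{1}{2h}})$ with about $3n$ links. They close by pointing out that links have an operational cost, which a designer must weigh against freshness.

The relation between connectivity and freshness has since been studied for many topologies. Reference \cite{SU24} bounds the version age of grids, generalized rings and hypercubes. Reference \cite{Mar24} shows that a random $d$-regular network with fixed $d\ge3$ has version age $\Theta(\log n)$ with high probability. Reference \cite{MM24} expresses the age through first passage percolation and finds its order on every undirected graph of bounded degree with uniformly split rates. It gives the order $\log n$, for example, for a ring with a random matching added. Other works change the model, through non-Poisson updates \cite{SU26} or through transmissions that depend on the state of the network \cite{MU23,HA25,HA26}; see also the survey \cite{GossipSurvey}. For fixed rates, the best result that we know of with $O(n)$ links is thus the order $\log n$. It does not say how close a sparse network can come to the fully connected one.

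In this work, we answer this question up to an additive constant, for every number of links. We keep the rules of the hierarchical model in \cite{BBU}. Rates are fixed, every node has the same rate budget, there are no dedicated cluster heads, links may be one-directional, and the source may serve any subset of the nodes. Our main result, Theorem~\ref{thm:main}, gives the optimum over all such networks with at most $L$ links. For the $3n$ links used in \cite{BBU}, it improves $O(n^{\frac1{2h}})$ to
\begin{align}\label{eq:headline}
\frac{\lambda_e}{\lambda}\Big(\log n+\frac12\log\log n+O(1)\Big),
\end{align}
and shows that no network does better. In contrast, networks whose nodes have out-degree at most $d$, such as the sparse examples of \cite{Mar24,MM24}, have a leading coefficient of at least $\frac{d}{d-1}$ (Lemma~\ref{lem:bounded}). Table~\ref{tab:summary} lists the main regimes.

\begin{table}[t]
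\small\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
network & number of links & version age \\ \hline
ring \cite{Yates21,BBU} & $3n$ & $O(\sqrt n)$\\ \hline
$h$-level hierarchy of rings \cite{BBU} & about $3n$ & $O(n^{\frac1{2h}})$\\ \hline
random $d$-regular, fixed $d\ge3$ \cite{Mar24} & $(d+1)n$ & $\Theta(\log n)$\\ \hline
fully connected \cite{Yates21} & $n^2$ & $\log n+O(1)$\\ \hline\hline
optimum (Theorem~\ref{thm:main}) & $n$ & $c\log n+O(1)$\\ \cline{2-3}
 & $n+n^{\alpha}$, fixed $0<\alpha<1$ & $(\alpha+(1-\alpha)c)\log n+\frac12\log\log n+O(1)$\\ \cline{2-3}
 & $(1+\epsilon)n$, fixed $\epsilon>0$ & $\log n+\frac12\log\log n+O(1)$\\ \cline{2-3}
 & $dn$, $2\le d\le\sqrt{\log n}$ & $\log n+\frac12\log\log n-\log d+O(1)$\\ \cline{2-3}
 & at least $n\sqrt{\log n}$ & $\log n+O(1)$\\ \hline
\end{tabular}
\medskip
\caption{Version age under fixed Poisson rates, in units of $\lambda_e/\lambda$. Here, $c=3/\log 3\approx2.73$.}
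\label{tab:summary}
\end{table}

The second term in (\ref{eq:headline}) has the following informal explanation. A node with few outgoing links often repeats an update to the same neighbor, and so wastes part of its rate. Most nodes of a sparse network are of this kind, and they should therefore appear only in the last few hops of a route. However, the hop counts of routes of duration $\log n$ are spread over a range of order $\sqrt{\log n}$. Only a fraction of order $1/\sqrt{\log n}$ of the routes has the required hop count, and exponential growth needs time $\frac12\log\log n$ to make up for this loss.

Our proofs build on several known ideas. We use the percolation representation of \cite{MM24} throughout. The lower bound uses the exponential change of measure familiar from branching random walks \cite{Biggins77}, and an inequality of Kraft type. The construction is wired like a de Bruijn graph \cite{deBruijn46}. We analyze it by counting overlapping pairs of paths, as Fill and Pemantle \cite{FP93} did on the hypercube, and by Janson's inequality \cite{Janson90}. Trade-offs between edges and time have also been studied for centrally scheduled broadcasting \cite{GP91,FH26}, and a core with attached trees is used in \cite{FH26} to save edges. A scheduled sender need not repeat a call, so those results do not apply to Poisson gossip.

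Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:hier} constructs and analyzes the hierarchical network. Section~\ref{sec:opt} combines the two into the main theorem. Section~\ref{sec:disc} discusses the scope of the result and open questions.

\section{System Model and the Age Metric}\label{sec:model}

The network has a source $s$ and a set of nodes $\mathcal N=\{1,\dots,n\}$. New versions appear at the source as a Poisson process of rate $\lambda_e$. Each sender $u\in\mathcal N\cup\{s\}$ transmits its stored version to each node $v\ne u$ as a Poisson process of rate $\lambda_{uv}\ge0$, and $v$ keeps the newer of the two versions. All these processes are independent. The rates do not change with time, and they satisfy
\begin{align}\label{eq:budget}
\sum_{v}\lambda_{sv}\le\lambda_s,\qquad \sum_v\lambda_{uv}\le\lambda\quad\text{for all }u\in\mathcal N.
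\end{align}
A \emph{network} is any choice of rates obeying (\ref{eq:budget}). A \emph{link} is an ordered pair $(u,v)$ with $\lambda_{uv}>0$. Links leaving the source are counted, as they are in \cite{BBU}.

Let $\Delta_v(t)$ be the number of versions by which node $v$ lags the source at time $t$. We write
\begin{align}
\Delta_v=\lim_{t\to\infty}\E[\Delta_v(t)],\qquad \bar\Delta=\frac1n\sum_{v\in\mathcal N}\Delta_v,
\end{align}
and let $\Delta^*(n,L)$ be the infimum of $\bar\Delta$ over all networks with at most $L$ links. Each node needs an incoming link and there are $n^2$ possible links, so we take $n\le L\le n^2$.

In the proofs, we measure time in units of $1/\lambda$. The budget of a node is then $1$, and that of the source is $\sigma=\lambda_s/\lambda>0$. The letter $C$ denotes a constant that depends only on $\sigma$ and may change from line to line. Logarithms are natural unless a base is shown.

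A \emph{transmission} is a pair consisting of a link and a time at which that link is used. A \emph{chain} to $v$ is a sequence of transmissions, at increasing times, whose links form a path from $s$ to $v$. Next, give each link $(u,v)$ an independent exponential delay of rate $\lambda_{uv}$, and let $T_v$ be the smallest total delay of a path from $s$ to $v$. The following representation is \cite[Theorem~2]{MM24}, together with the remark on version age in Section~1.1 there.

\begin{lemma}\label{lem:fpp}
In every network, $\PP(T_v>t)$ is the probability that no chain to $v$ lies in $[0,t]$. Moreover,
\begin{align}
\Delta_v=\frac{\lambda_e}{\lambda}A_v,\qquad\text{where }A_v\triangleq\E[T_v].
\end{align}
\end{lemma}

In particular, adding links while keeping the existing rates cannot increase any $A_v$.

To state our bounds, we define
\begin{align}
c=\frac{3}{\log3},\qquad \theta=\frac1c,\qquad \Lambda(y)=\log y+\frac12\log(1+\log y)\quad\text{for }y\ge1.
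\end{align}
We also put $r=L-n+1$, so that $1\le r\le n^2$, and
\begin{align}\label{eq:F}
F(n,L)=\begin{cases}
\Lambda(r)+c\log\frac nr, & 1\le r\le n,\\
\Lambda(n)-\log\frac rn, & n\le r\le n\sqrt{1+\log n},\\
\log n, & r\ge n\sqrt{1+\log n}.
\end{cases}
\end{align}
The expressions agree at the common endpoints of their ranges.

\section{Version Age in Arbitrary Gossip Networks}\label{sec:lower}

In this section, we show that $F(n,L)$ is a lower bound up to an additive constant. We first quantify the delay caused by nodes with few outgoing links, then the delay caused by nodes with a single incoming link, and finally combine the two.

\subsection{Version Age and the Out-Degrees of the Nodes}

Let $D_v$ be the number of links leaving node $v$, and let $f(t)=e^t/\sqrt{1+t}$.

\begin{lemma}\label{lem:count}
In every network and for every $t\ge0$,
\begin{align}
\sum_{v\in\mathcal N}\PP(T_v\le t)&\le\sigma e^t,\label{eq:count1}\\
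\sum_{v\in\mathcal N}\frac{\PP(T_v\le t)}{1+D_v}&\le Cf(t).\label{eq:count2}
\end{align}
\end{lemma}

\begin{Proof}
Let $\gamma$ be a path from $s$ with link rates $a_1,\dots,a_k$ and total delay $\tau(\gamma)$. The joint density of its delays is at most $a_1\cdots a_k$, so $\PP(\tau(\gamma)\le t)\le a_1\cdots a_k\,t^k/k!$. By (\ref{eq:budget}), the products $a_1\cdots a_k$ sum to at most $\sigma$ over all paths with $k$ links. A union bound gives (\ref{eq:count1}).

For (\ref{eq:count2}), put $q(\gamma)=\prod_i\frac{a_i}{1+a_i}$ and write the joint density as
\begin{align}
\prod_{i}a_ie^{-a_iy_i}=q(\gamma)\,e^{y_1+\dots+y_k}\prod_i(1+a_i)e^{-(1+a_i)y_i}.
\end{align}
Thus $\PP(\tau(\gamma)\le t)=q(\gamma)\int_0^te^y\varphi_\gamma(y)\,dy$, where $\varphi_\gamma$ is the density of a sum of independent exponential variables with rates $1+a_i$.

These rates are at most $b=1+\max\{1,\sigma\}$. An exponential variable of rate at most $b$ is distributed as a sum of a geometric number of exponential variables of rate $b$. Hence $\varphi_\gamma(y)$ is a mixture of the densities $be^{-by}(by)^j/j!$, $j\ge0$. By Stirling's formula, each of them is at most $C/\sqrt y$. Therefore,
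\begin{align}\label{eq:onepath}
\PP(\tau(\gamma)\le t)\le Cq(\gamma)\int_0^t\frac{e^y}{\sqrt y}\,dy\le Cq(\gamma)f(t).
\end{align}

Now let $q_{uv}=\lambda_{uv}/(1+\lambda_{uv})$. The function $a/(1+a)$ is increasing and concave, so $\sum_vq_{uv}\le D_u/(1+D_u)$ for every $u\in\mathcal N$. Consider the killed Markov chain with transition probabilities $q_{uv}$, started from the measure $(q_{sv})_{v\in\mathcal N}$, which has mass at most $\sigma$. At each visit to $v$, it is killed with probability at least $1/(1+D_v)$. The total mass killed is at most $\sigma$, and so
\begin{align}\label{eq:killed}
\sum_{v\in\mathcal N}\frac1{1+D_v}\sum_{\gamma\text{ from }s\text{ to }v}q(\gamma)\le\sigma.
\end{align}
A union bound with (\ref{eq:onepath}) and (\ref{eq:killed}) gives (\ref{eq:count2}).
\end{Proof}

From (\ref{eq:count1}), every network satisfies
\begin{align}\label{eq:universal}
\frac1n\sum_vA_v\ge\int_0^{\log n}\Big(1-\frac{\sigma e^t}{n}\Big)dt\ge\log n-\sigma.
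\end{align}
A standard branching process estimate shows that networks of bounded out-degree miss (\ref{eq:universal}) by a constant factor. We include it only for comparison with earlier designs.

\begin{lemma}\label{lem:bounded}
Fix $d\ge2$ and $\sigma$. If $D_v\le d$ for all $v\in\mathcal N$, then $\bar\Delta\ge\big(\frac d{d-1}-o(1)\big)\frac{\lambda_e}{\lambda}\log n$.
\end{lemma}

\begin{Proof}
Fix $\beta>1-\frac1d$. By concavity, $\sum_v\frac{\lambda_{uv}}{\lambda_{uv}+\beta}\le\kappa\triangleq\frac d{1+\beta d}<1$ for every $u\in\mathcal N$. Summing $\E[e^{-\beta\tau(\gamma)}]=\prod_i\frac{a_i}{a_i+\beta}$ over all paths gives $\sum_v\E[e^{-\beta T_v}]\le\frac{\sigma}{\beta(1-\kappa)}$. By Jensen's inequality, $\frac1n\sum_vA_v\ge\frac1\beta\log\frac{n\beta(1-\kappa)}{\sigma}$. The claim follows since $\beta$ can be arbitrarily close to $1-\frac1d$.
\end{Proof}

\subsection{Version Age in Trees}

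If $(u,v)$ is the only link entering $v$, then $T_v$ equals $T_u$ plus the delay of this link. Hence
\begin{align}\label{eq:additive}
A_v=A_u+\frac1{\lambda_{uv}}.
\end{align}
In a balanced ternary tree with $k$ nodes and all link rates equal to $\frac13$, every $A_v$ therefore exceeds the value at the root by at most $3\lceil\log_3k\rceil\le c\log k+3$. The next two lemmas show that no tree improves the coefficient $c$, even with unequal rates.

\begin{lemma}\label{lem:kraft}
If finitely many positive numbers $x_j$ satisfy $\sum_jx_j\le1$, then $\sum_je^{-\theta/x_j}\le1$.
\end{lemma}

\begin{Proof}
Let $\phi(x)=e^{-\theta/x}$, where $\theta=0.3662\ldots$. The ratio $\phi(x)/x$ increases on $(0,\theta]$. For $x\le\theta/2$, we thus have $\phi(x)\le\frac{2e^{-2}}\theta x\le\frac34x$. On $[\theta/2,\infty)$, the function $\phi$ is concave, and its tangents at $\frac13$ and $\frac{4\theta}3$ give
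\begin{align}
\phi(x)&\le x\log3-\frac{\log3-1}3,\label{eq:tan1}\\
\phi(x)&\le\frac{9e^{-3/4}}{16\theta}x+\frac{e^{-3/4}}4\le\frac34x+\frac18.\label{eq:tan2}
\end{align}
If at least three of the $x_j$ exceed $\theta/2$, we apply (\ref{eq:tan1}) to those that do. Since $\frac34<\log3$, the sum is at most $\log3-(\log3-1)=1$. Otherwise, we apply (\ref{eq:tan2}) to them, and the sum is at most $\frac34+\frac28=1$.
\end{Proof}

\begin{lemma}\label{lem:tree}
Consider a directed tree in the network with root $u\in\mathcal N$ and $A_u<\infty$. Suppose that each of its other nodes has only one incoming link in the network. Then, for every $t$, at most $4e^{\theta(t-A_u)}$ nodes of the tree have $A_v\le t$.
\end{lemma}

\begin{Proof}
Call a set of nodes an antichain if none of them is an ancestor of another. By (\ref{eq:additive}), Lemma~\ref{lem:kraft} and induction on the height of the tree, the sum of $e^{-\theta(A_v-A_u)}$ over any antichain is at most $1$. Each link of the tree adds at least $1$ in (\ref{eq:additive}). For each integer $j\ge0$, the nodes with $t-j-1<A_v\le t-j$ therefore form an antichain, and there are at most $e^{\theta(t-j-A_u)}$ of them. We sum over $j$ and use $(1-e^{-\theta})^{-1}<4$.
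\end{Proof}

\subsection{Version Age with a Limited Number of Links}

\begin{theorem}\label{thm:lower}
Every network with $n$ nodes and at most $L$ links satisfies $\bar\Delta\ge\frac{\lambda_e}\lambda(F(n,L)-C)$.
\end{theorem}

\begin{Proof}
We may assume that every node is reachable from $s$, as $\bar\Delta=\infty$ otherwise. Put $N=\min\{n,r\}$. Let $J$ be the set of nodes with at least two incoming links, and let $J_0$ be the set of nodes whose only incoming link is from $s$. The in-degrees sum to at most $n+r-1$. Hence $|J|\le N$, and at most $r-1+|J|\le2r$ links enter nodes of $J$. Every node outside $J\cup J_0$ has a unique parent in $\mathcal N$. By reachability, following parents leads to $J\cup J_0$. This partitions $\mathcal N$ into trees as in Lemma~\ref{lem:tree}, with roots in $J\cup J_0$.

We first bound $G(t)=\sum_{v\in J}\PP(T_v\le t)$. For this step only, delete all nodes outside $J$ from which $J$ cannot be reached. This does not change $T_v$ for $v\in J$. Let $D'_v$ be the out-degrees after the deletion. Each remaining link that leaves a node of $J$ either enters $J$, or enters a child from whose subtree some link enters $J$. These subtrees are disjoint from each other and from $J$. Distinct links leaving nodes of $J$ thus yield distinct links entering nodes of $J$, and $\sum_{v\in J}(1+D'_v)\le3r$. The Cauchy--Schwarz inequality and (\ref{eq:count2}) give
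\begin{align}\label{eq:CS}
G(t)^2\le\sum_{v\in J}(1+D'_v)\sum_{v\in J}\frac{\PP(T_v\le t)}{1+D'_v}\le Crf(t).
\end{align}

Note that $1\le N^2/r\le N$, and put $t_*=\Lambda(N^2/r)$. The definitions of $f$ and $\Lambda$ give $f(t_*)\le N^2/r$. We apply Jensen's inequality, and then use (\ref{eq:CS}) for $t\le t_*$ and $G(t)\le N$ for $t>t_*$:
\begin{align}
\sum_{v\in J}e^{-\theta A_v}&\le\sum_{v\in J}\E[e^{-\theta T_v}]=\int_0^\infty\theta e^{-\theta t}G(t)\,dt\nonumber\\
&\le C\sqrt r\int_0^{t_*}\frac{e^{(\frac12-\theta)t}}{(1+t)^{1/4}}\,dt+Ne^{-\theta t_*}\nonumber\\
&\le\big(C\sqrt{rf(t_*)}+N\big)e^{-\theta t_*}\le CNe^{-\theta t_*}.\label{eq:roots}
\end{align}
To bound the last integral, we used $\theta<\frac12$ and $1+t_*\le(1+t)(1+t_*-t)$.

For $v\in J_0$, we have $A_v=1/\lambda_{sv}$, and so $\sum_{v\in J_0}e^{-\theta A_v}\le\sum_v\lambda_{sv}/\theta\le\sigma/\theta$. Since $t_*\le\frac32\log N$, we also have $Ne^{-\theta t_*}\ge1$. The bound (\ref{eq:roots}) thus holds for the sum over all roots, with a larger $C$.

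By Lemma~\ref{lem:tree}, at most $Ke^{\theta t}$ nodes of the original network have $A_v\le t$, where $K=CNe^{-\theta t_*}$. The $j$th smallest $A_v$ is then at least $c\log(j/K)$. Averaging over $j$ and using $n!\ge(n/e)^n$, we obtain
\begin{align}\label{eq:lowerfinal}
\frac1n\sum_vA_v\ge c\log\frac nK-c\ge c\log\frac nN+\Lambda\Big(\frac{N^2}r\Big)-C.
\end{align}
For $r\le n$, this is the claim. For $n\le r\le n\sqrt{1+\log n}$, we have $N=n$ and $n^2/r\ge\sqrt n$. Hence $\Lambda(n^2/r)\ge\Lambda(n)-\log\frac rn-\frac12\log2$, and (\ref{eq:lowerfinal}) again gives the claim. For larger $r$, the claim is (\ref{eq:universal}).
\end{Proof}

\section{Version Age in Hierarchical Networks with Shared Clusters}\label{sec:hier}

In this section, we build the networks that meet Theorem~\ref{thm:lower}. As in \cite{BBU}, a node at one level serves one cluster at the next level. Here, however, each cluster beyond the first level is shared by several parents, and there are no links inside a cluster.

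The network has levels $0,1,\dots,h$, where level $0$ is the source. Level $i$ has $w_i$ nodes, with $w_0=1$, and its clusters have size $d_i$. These numbers are powers of two that satisfy
\begin{align}\label{eq:valid}
d_i\le w_i\le w_{i-1}d_i,\qquad 1\le i\le h.
\end{align}
We label the nodes of level $i$ by the binary strings of length $\log_2w_i$. The \emph{children} of a node at level $i-1$ are obtained by appending any $\log_2d_i$ bits to its label and keeping the last $\log_2w_i$ bits. By (\ref{eq:valid}), this gives $d_i$ distinct nodes of level $i$, which form a cluster. The node updates each child at rate $1/d_i$. The source updates each of its children at rate $\sigma/d_1$.

Let $u$ be at level $a$ and $v$ at level $b\ge a$. Let $P(u,v)$ be the probability that a walk from $u$, moving to a uniformly chosen child at each step, visits $v$. The sum over all paths from $u$ to $v$ of the product of the link rates is $P(u,v)$, multiplied by $\sigma$ if the paths use a source link. The walk appends independent uniform bits, and its label is always a suffix of the whole string written so far. Hence
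\begin{align}\label{eq:mix}
P(s,v)=\frac1{w_b},\qquad P(u,v)\le p(a,b)\triangleq\max\Big\{\frac1{w_b},\frac1{d_{a+1}\cdots d_b}\Big\},
\end{align}
where $p(a,a)=1$.

\subsection{Version Age at a Single Level}

To bound $A_v$ within an additive constant, we need a tail bound for $T_v$. We obtain it from the Poisson form of Janson's inequality \cite{Janson90}, whose usual proof we include.

\begin{lemma}\label{lem:janson}
Let $\eta$ be the Poisson process of all transmissions in a bounded time interval, and let $\mathcal F$ be a measurable family of $m$-point sets. Let $Z$ be the number of members of $\mathcal F$ contained in $\eta$, and suppose that $\mu=\E[Z]>0$. Let $\Xi$ be the expected number of ordered pairs of such members that have a common point, equal pairs included. Then $\PP(Z=0)\le e^{-\mu^2/\Xi}$.
\end{lemma}

\begin{Proof}
We use two standard facts. By the multivariate Mecke formula \cite[Theorem~4.4]{LP17}, the expected sum of a nonnegative function over tuples of distinct points of $\eta$ is found by adding the tuple to $\eta$, taking the expectation, and integrating against the product intensity. By the Harris--FKG inequality \cite[Theorem~20.4]{LP17}, bounded decreasing functions of $\eta$ are nonnegatively correlated.

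Let $\nu$ be the mean measure of the members of $\mathcal F$ contained in $\eta$, which has mass $\mu$. For $\xi\in\mathcal F$, let $Y_\xi$ count the members of $\mathcal F$ that are contained in $\eta\cup\xi$ and meet $\xi$. Adding $\xi$ to $\eta$ almost surely turns $Z$ into $Z+Y_\xi$, and $\Xi=\int\E[Y_\xi]\,\nu(d\xi)$. Both $Z$ and $Y_\xi$ increase with $\eta$. For $\Phi(z)=\E[e^{-zZ}]$, the two facts and Jensen's inequality give
\begin{align}
-\Phi'(z)=\int\E\big[e^{-zZ}e^{-zY_\xi}\big]\nu(d\xi)\ge\Phi(z)\int e^{-z\E[Y_\xi]}\nu(d\xi)\ge\Phi(z)\,\mu e^{-z\Xi/\mu}.
\end{align}
Dividing by $\Phi(z)$ and integrating over $z\in(0,\infty)$ completes the proof.
\end{Proof}

\begin{lemma}\label{lem:level}
Let $2\le m\le h$ and $M=m-1$, and define $U>0$ by $U^M/M!=w_m$. Suppose that
\begin{enumerate}
\item[(a)] $d_i\ge8$ for $1\le i\le m$, and $\sum_{i=1}^m1/d_i\le2$;
\item[(b)] $w_b\ge2^{-(m-b+1)/2}\,w_m$ for $1\le b\le m$;
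\item[(c)] $\frac34m\le U\le m$.
\end{enumerate}
Then every node $v$ at level $m$ satisfies $A_v\le U+C$.
\end{lemma}

\begin{Proof}
Fix $x>0$. Let $\mathcal F$ consist of the chains to $v$ whose times $t_1<\dots<t_m$ satisfy $0\le t_1\le x$ and $t_m-t_1\le U$. All of them lie in $[0,U+x]$. By (\ref{eq:mix}), their expected number is
\begin{align}\label{eq:mu}
\mu=\frac\sigma{w_m}\cdot x\frac{U^M}{M!}=\sigma x.
\end{align}
We will show that $\Xi\le Cx$. Lemmas~\ref{lem:fpp} and~\ref{lem:janson} then give $\PP(T_v>U+x)\le e^{-x/C}$, and integration over $x$ proves the lemma.

\emph{Step 1: Overlap patterns.} A transmission shared by two chains has the same index in both, because its link determines the level. Let $S=\{i_1<\dots<i_k\}\ne\emptyset$ be the set of shared indices. Using the same link at different times does not count as sharing. The numbers of unshared indices before, between and after the shared ones are
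\begin{align}
g_0=i_1-1,\qquad g_j=i_{j+1}-i_j-1\quad(1\le j<k),\qquad g_k=m-i_k.
\end{align}
Put $g_*=g_0+g_k$ and $g=m-k$. By the Mecke formula, the expected number of pairs with pattern $S$ is the product of two factors. The first is the sum, over the possible links, of the product of the rates of the $m+g$ distinct transmissions. The second is the volume of their possible times.

In the first factor, the links of the first chain contribute $\sigma/w_m$. Given these links, each unshared stretch of the second chain has prescribed endpoints. By (\ref{eq:mix}), the first factor is at most
\begin{align}\label{eq:ratefactor}
\frac\sigma{w_m}\cdot\frac{\max\{1,\sigma\}}{w_{g_0}}\,p(m-g_k,m)\prod_{j=1}^{k-1}p(i_j,i_j+g_j).
\end{align}

In the second factor, we drop the constraint on the starting time of the second chain. The starting time of the first chain contributes $x$. Put $y_j=t_{i_{j+1}}-t_{i_j}$. In each chain, the $g_j$ times between these two shared transmissions have volume $y_j^{g_j}/g_j!$. In each chain, the $g_*$ increments before index $i_1$ and after index $i_k$ are positive and sum to at most $U-\sum_jy_j$. The volume is thus at most
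\begin{align}
x\int_{\substack{y_j\ge0\\ \sum_jy_j\le U}}\bigg(\frac{(U-\sum_jy_j)^{g_*}}{g_*!}\bigg)^2\prod_{j=1}^{k-1}\bigg(\frac{y_j^{g_j}}{g_j!}\bigg)^2dy
=x\frac{U^{M+g}}{(M+g)!}\binom{2g_*}{g_*}\prod_{j=1}^{k-1}\binom{2g_j}{g_j}.\label{eq:volume}
\end{align}
Here we used Dirichlet's integral and $2g+k-1=M+g$. When $k=1$, there is nothing to integrate and the same formula holds.

Define
\begin{align}
\psi(j)=\prod_{i=1}^j\frac U{M+i},\qquad R(j)=\binom{2j}j\psi(j).
\end{align}
Then $U^{M+g}/(M+g)!=w_m\psi(g)$ and $\psi(j+j')\le\psi(j)\psi(j')$. Multiplying (\ref{eq:ratefactor}) by (\ref{eq:volume}) and summing over $S$, we get $\Xi\le\sigma\max\{1,\sigma\}\,x\,Q$, where
\begin{align}\label{eq:Q}
Q=\sum_{S}\frac{R(g_0+g_k)\,p(m-g_k,m)}{w_{g_0}}\prod_{j=1}^{k-1}R(g_j)\,p(i_j,i_j+g_j).
\end{align}
It remains to bound $Q$ by an absolute constant.

\emph{Step 2: Growth of $R$.} We have $R(0)=1$ and $R(M)=U^M/M!=w_m$. For $0\le j<M$,
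\begin{align}\label{eq:ratio}
\frac32\le\frac{2U}m\le\frac{R(j+1)}{R(j)}=\frac{2(2j+1)}{j+1}\cdot\frac U{m+j}\le4,
\end{align}
by (c) and the inequality $(2j+1)m\ge(j+1)(m+j)$. For $0\le b\le M$, it follows that $1\le R(b)\le(2/3)^{M-b}w_m$ and $\sum_{j\le b}R(j)\le3R(b)$. Together with (b), this gives
\begin{align}\label{eq:Rsum}
\sum_{b=0}^M\frac{R(b)}{w_b}\le1+2\sum_{j\ge0}\Big(\frac{2\sqrt2}3\Big)^j\le36.
\end{align}

\emph{Step 3: Summation over the patterns.} The set $S$ is determined by $g_0$, $g_k$ and the set of pairs $(a,b)=(i_j,i_j+g_j)$ with $1\le j<k$ and $g_j\ge1$. These pairs satisfy $1\le a<b\le M$. Indices with $g_j=0$ contribute the factor $1$ to the product in (\ref{eq:Q}). Allowing arbitrary sets of pairs and using $1+z\le e^z$, we find $Q\le Q_1e^{Q_2}$, where
\begin{align}
Q_1=\sum_{a=0}^M\sum_{j=0}^{M-a}\frac{R(a+j)\,p(m-j,m)}{w_a},\qquad Q_2=\sum_{1\le a<b\le M}R(b-a)\,p(a,b).
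\end{align}
We bound the maximum in (\ref{eq:mix}) by the sum of its two terms. Then (a), (\ref{eq:ratio}) and (\ref{eq:Rsum}) yield
\begin{align}
Q_1&\le\sum_{a=0}^M\frac1{w_a}\bigg(R(a)\sum_{j\ge0}\frac{4^j}{8^j}+\frac{3R(M)}{w_m}\bigg)=\sum_{a=0}^M\frac{2R(a)+3}{w_a}\le180,\\
Q_2&\le\sum_{a=1}^{M-1}\frac1{d_{a+1}}\sum_{j\ge1}\frac{4^j}{8^{j-1}}+\sum_{b=2}^M\frac{3R(b)}{w_b}\le16+108.
\end{align}
Thus $\Xi\le Cx$, as required.
\end{Proof}

\subsection{Version Age with Graded Cluster Sizes}

Condition (a) requires most levels to have large clusters, whereas the link budget allows large clusters only at levels with few nodes. We meet both requirements by letting the levels widen and the clusters shrink as we move away from the source.

Let $W$ and $D$ be powers of two, and let $H$ be an integer, such that
\begin{align}\label{eq:params}
W\ge W_0,\qquad8\le D\le16\sqrt{\log W},\qquad1\le H\le D.
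\end{align}
Here $W_0$ is a sufficiently large absolute constant. Put $\ell=\lceil\Lambda(W)\rceil+2$, $h=\ell+H-1$ and $j_i=\max\{\ell-i,0\}$. We choose
\begin{align}\label{eq:design}
w_i=W2^{-\lceil j_i/2\rceil}\ \ (1\le i\le h),\qquad d_1=w_1,\qquad d_i=D2^{\lceil j_i/4\rceil}\ \ (2\le i\le h).
\end{align}
We call the levels $\ell,\dots,h$ \emph{wide}. Each of them has $W$ nodes. The levels $1,\dots,\ell-1$ have $\rho\le2W$ nodes in total, where $\rho$ depends only on $W$.

\begin{lemma}\label{lem:network}
Assume (\ref{eq:params}) and $n'\triangleq n-\rho-HW\ge0$. There is a network with $n$ nodes and at most $n-1+(H+7)WD$ links in which every node satisfies
\begin{align}\label{eq:networkage}
A_v\le\Lambda(W)+c\log\Big(1+\frac{n'}W\Big)+C.
\end{align}
\end{lemma}

\begin{Proof}
All asymptotic estimates below are for $W\to\infty$, uniformly under (\ref{eq:params}). We have
\begin{align}
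D2^{\lceil j_i/4\rceil+\lceil j_i/2\rceil}\le4D2^{3\ell/4}=W^{\frac34\log2+o(1)}\le W.
\end{align}
Hence $8\le d_i\le w_i$ for all $i$. Also, $w_i\le2w_{i-1}$ for $i\ge2$, so (\ref{eq:valid}) holds.

We apply Lemma~\ref{lem:level} to a wide level $m$. Condition (a) holds because $\sum_i1/d_i\le\frac18+\frac4D+\frac HD\le2$. Condition (b) follows from (\ref{eq:design}) and $m\ge\ell$. For (c), note that $\Lambda(W)+1\le M\le\Lambda(W)+D+1$, and write $U=Me^{-z/M}$. Stirling's formula gives
\begin{align}
z=M-\log W-\tfrac12\log(2\pi M)+o(1)=M-\Lambda(W)-\tfrac12\log(2\pi)+o(1).
\end{align}
Since $0<\frac12\log(2\pi)<1$, we have $0<z\le D+1=O(\sqrt M)$. Thus $U<M$ and $U/m\to1$, which gives (c). Moreover, $U\le M-z+\frac{z^2}{2M}=\Lambda(W)+O(1)$. Every node of a wide level therefore has $A_v\le\Lambda(W)+C$.

The $W$ nodes of level $h$ have not used their rate budgets so far. Each of them now updates at most two nodes of the levels $1,\dots,\ell-1$, at rate $\frac14$ each, so that all $\rho$ of those nodes are covered. The bound $A_v\le\Lambda(W)+C$ then extends to them, with $C$ increased by $4$.

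Next, we arrange the remaining $n'$ nodes into at most $W$ balanced ternary trees, with link rates $\frac13$ and at most $\lceil n'/W\rceil$ nodes each. Each root is updated at rate $\frac12$ by a different node of level $h$. All rate budgets are respected, and (\ref{eq:additive}) gives (\ref{eq:networkage}).

Finally, we count the links. The source has $w_1\le W$ links. The number of other links between consecutive levels is
\begin{align}
\sum_{i=2}^hw_{i-1}d_i\le\sum_{i=2}^hw_id_i\le WD\Big(H+\sum_{j\ge1}2^{\lceil j/4\rceil-\lceil j/2\rceil}\Big)=(H+6)WD.
\end{align}
There are $\rho\le2W$ backward links, and $n'\le n-1$ links that enter tree nodes. Since $3W\le WD$, the total is at most $n-1+(H+7)WD$.
\end{Proof}

\section{Optimum Version Age Under a Link Budget}\label{sec:opt}

It remains to select $W$, $D$ and $H$ as functions of $n$ and $L$. This gives our main result.

\begin{theorem}\label{thm:main}
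There is a constant $C$, depending only on $\lambda_s/\lambda$, such that for all integers $n\ge1$ and $n\le L\le n^2$,
\begin{align}
\frac{\lambda_e}\lambda\big(F(n,L)-C\big)\le\Delta^*(n,L)\le\frac{\lambda_e}\lambda\big(F(n,L)+C\big),
\end{align}
where $F$ is given in (\ref{eq:F}). Moreover, there is a network with at most $L$ links in which every $\Delta_v$ satisfies the upper bound.
\end{theorem}

\begin{Proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $N=\min\{n,r\}$, and let $N_0$ be a sufficiently large absolute constant. The network of Lemma~\ref{lem:network} has at most $L$ links whenever $(H+7)WD\le r$.

\emph{Case 1: $N\le N_0$.} We let the source update the root of one balanced ternary tree that contains all nodes. This uses $n$ links and gives $A_v\le\frac1\sigma+c\log n+3$. The claim follows because $F(n,L)\ge c\log(n/N)\ge c\log n-c\log N_0$.

\emph{Case 2: $N>N_0$ and $r\le64n$.} We take $H=1$ and $D=8$, and let $W$ be the largest power of two not exceeding $N/64$. Then (\ref{eq:params}) holds, $\rho+W\le3W\le n$, and $(H+7)WD=64W\le r$. Since $W>N/128$, Lemma~\ref{lem:network} gives
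\begin{align}
A_v\le\Lambda(N)+c\log\frac nN+C\le F(n,L)+\log64+C.
\end{align}

\emph{Case 3: $N>N_0$ and $r>64n$.} Let $D$ be the largest power of two not exceeding $\min\{\frac r{8n},8\sqrt{\log n}\}$, so that $D\ge8$. Let $W$ be the power of two with $n/D\le W<2n/D$, and put $H=\lfloor(n-\rho)/W\rfloor$. Since $W\le n/4$ and $\rho\le2W$, we have $1\le H\le D$ and $0\le n'<W$. The other conditions in (\ref{eq:params}) hold because $n>N_0$. Furthermore, $(H+7)WD\le nD+14n\le3nD\le r$. Since $D\ge\frac1{16}\min\{\frac rn,\sqrt{1+\log n}\}$, Lemma~\ref{lem:network} gives
\begin{align}
A_v\le\Lambda(n)-\log D+C\le\Lambda(n)-\log\min\Big\{\frac rn,\sqrt{1+\log n}\Big\}+C=F(n,L)+C.
\end{align}
In each case, Lemma~\ref{lem:fpp} turns the bound on $A_v$ into the bound on $\Delta_v$.
\end{Proof}

The lower part of Table~\ref{tab:summary} follows by substituting the corresponding values of $L$ in (\ref{eq:F}). In particular, $L=3n$ gives (\ref{eq:headline}). We also note that $F(n,L)-\log n$ stays bounded as $n\to\infty$ exactly when $L=\Omega(n\sqrt{\log n})$. This number of links is thus necessary and sufficient to come within a constant of the fully connected network. Finally, the lower bound is for the average node and the upper bound is for every node. The same formula therefore describes the optimum worst-node version age.

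\section{Discussion \& Conclusion}\label{sec:disc}

We determined the trade-off between the number of links and the version age in fixed-rate Poisson gossip networks, up to an additive constant. As the link budget grows from $n$ to $2n$, the coefficient of $\log n$ falls from $3/\log3$ to $1$. Further links remove a remaining term of $\frac12\log\log n$, which disappears at order $n\sqrt{\log n}$ links. Beyond that point, links can improve the version age only by a constant. Compared with the hierarchy of rings in \cite{BBU}, the networks used here have a number of levels that grows with $n$, clusters shared by several parents, and cluster sizes that decrease away from the source.

The constant produced by the proof of Lemma~\ref{lem:level} is very large, and we have not tried to reduce it. The theorem therefore describes large networks, and does not rank designs at a particular moderate size. The construction uses one-directional links and lets the source serve only the first level. The lower bound remains valid if links must be bi-directional or the source must serve all nodes equally, but we do not claim that it is tight under those restrictions. Protocols whose rates depend on the current ages, such as those of \cite{MU23}, are outside the model.

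Two questions remain open. One is to find the constant term of $\Delta^*(n,L)$ when $L$ is proportional to $n$ or to $n\sqrt{\log n}$. The other is to find the corresponding trade-off for bi-directional links with equal rates in the two directions.

\end{document}
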